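\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\soft}{soft}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hth}{\hat\theta}
\newcommand{\bX}{\bar X}
\newcommand{\bA}{\bar A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\title{The Dantzig Selector on Gaussian Designs:\\ Matrix--Vector Complexity and Separation from the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

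\begin{document}
\maketitle

\begin{abstract}
The Dantzig Selector (DS) and the Lasso obey the same error bounds on Gaussian designs. We show that their computational costs on these designs are exponentially far apart. Let the sparsity, the sample size $n$ and the dimension be proportional, in the regime where both estimators recover the signal. Then any adaptive randomized algorithm needs $\widetilde\Omega(1/\eps)$ matrix--vector products to compute the DS to accuracy $\eps$, for every small $\eps$ down to order $n^{-1/2}\log n$. This holds even if the algorithm knows the true parameter and has unlimited computing power. On the same data the Lasso needs $O(\log(1/\eps))$ products. The lower bound is tight up to logarithms: the inexact ADMM of Chatterjee, Chen and Banerjee attains it once anchoring and restarts are added. The proofs rest on a bound for the joint density of the primal and dual solutions, which shows that their supports differ in linearly many coordinates.
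\end{abstract}

\section{Introduction}

The Dantzig Selector (DS)~\cite{ct07} and the Lasso are often treated as interchangeable, because their error bounds agree up to constants~\cite{brt09}. For a linear model $y=X\theta^*+w$ with $X\in\R^{n\times p}$, the DS is
\begin{equation}\label{eq:ds}
\hth=\argmin_{\theta\in\R^p}\|\theta\|_1\quad\text{s.t.}\quad\|X^T(y-X\theta)\|_\infty\le\lambda .
\end{equation}
Chatterjee, Chen and Banerjee~\cite{ccb14} extended \eqref{eq:ds} to arbitrary norms. They gave a statistical guarantee for Gaussian $X$, and an inexact ADMM, building on~\cite{wy12}, with an $O(1/t)$ rate after $t$ iterations. That rate makes no use of the design. For the Lasso, the conditions that give statistical recovery also improve the optimization rate from polynomial to geometric~\cite{anw12,xz13}. It is natural to expect the same for the DS, if not from ADMM then from a better solver.

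In this paper we show that no such solver exists. Measure accuracy by $\|\theta-\hth\|_2\le\eps\lambda\sqrt n$, with the columns of $X$ normalized. On Gaussian designs in the sparse proportional regime, the number $Q(\eps)$ of products with $X$ and $X^T$ required to compute the DS satisfies
\begin{equation}\label{eq:main}
\frac{c}{\eps\log^{3/2}(1/\eps)}\ \le\ Q(\eps)\ \le\ \frac{C\log^{1/2}(1/\eps)}{\eps},\qquad \frac{C\log n}{\sqrt n}\le\eps\le c ,
\end{equation}
with constants that do not depend on $n$. The lower bound holds for all algorithms. It applies in particular to every solver for the general framework of~\cite{ccb14}, and to the $k$-support norm with $k=1$.

The computational cost of the DS has been debated since it was proposed~\cite{fs07,jrl09}. Known lower bounds for bilinear saddle point problems~\cite{ox21}, and the recent slow examples for ADMM~\cite{csyzz26}, use specially constructed data. Lower bounds on random matrices are known for eigenvector computation and for ill-conditioned least squares~\cite{sar18,bhsw20}, and~\cite{cmw20} bounds the error with which first-order methods estimate $\theta^*$. In our setting $X$ is well conditioned on all sparse vectors and $\theta^*$ is easy to estimate. On the algorithmic side, restarted primal--dual methods converge linearly on each fixed linear program~\cite{ahll23,ly24}, at a rate that depends on the instance. For certain random programs the resulting iteration count is polynomial in the dimension~\cite{x25}. To our knowledge neither inequality in \eqref{eq:main} was known.

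The source of the difficulty is as follows. The Lasso solves a system with matrix $X_S^TX_S$, where $S$ is its support. The DS solves a system with matrix $X_T^TX_S$, where $T$ is the support of the dual solution. We prove that $|S\setminus T|$ is of order $n$, so this system contains a square Gaussian block. As a result, the part of the solution that an algorithm has not yet found points in a nearly random direction. The algorithm can beat chance only through its uncertainty about $(S,T)$, and that uncertainty shrinks as it approaches the solution.

Section~\ref{sec:geo} describes the geometry of the optimal solution. Section~\ref{sec:comp} gives the algorithm and the lower bound, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Geometry of the Dantzig Selector on Gaussian Designs}\label{sec:geo}

Throughout, $X$ has i.i.d.\ $N(0,1/n)$ entries, $w\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\theta^*$ is deterministic. We write $A=X^TX$, and $\|\cdot\|$ for the Euclidean or operator norm. Fix $K\ge1$ and $\kappa\in(0,1)$. With a sufficiently small $c_0=c_0(K)>0$, we assume
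\begin{equation}\label{eq:ass}
n\le p\le Kn,\qquad \|\theta^*\|_0+\frac{n\sigma^2}{\lambda^2}\le c_0n,\qquad
\sum_j\min(\theta_j^{*2},\lambda^2)+n\sigma^2\ge\kappa n\lambda^2,\qquad\|\theta^*\|^2\le\frac{n\lambda^2}{\kappa}.
\end{equation}
The second condition is the usual sparse recovery regime. It allows $\sigma=0$, a small constant $\sigma/\lambda$, and the tuning $\lambda\asymp\sigma\sqrt{\log p}$ of~\cite{ct07,ccb14}. The third holds, for example, when $\kappa n$ coefficients exceed $\lambda$ in magnitude. The constants $c,C>0$ depend only on $(K,\kappa)$ and may change between lines, and $n\ge n_0(K,\kappa)$. By rescaling $y$ we take $\lambda=1$ from now on.

\subsection{The Optimal Basis}

A pair $(\theta,v)$ is primal--dual optimal for \eqref{eq:ds} exactly when
\begin{equation}\label{eq:kkt}
s:=Av\in\partial\|\theta\|_1,\qquad z:=X^T(y-X\theta)\in\partial\|v\|_1 .
\end{equation}
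A \emph{basis} consists of sets $S,T$ of equal size with $A_{TS}$ invertible, together with sign vectors $s_S$ and $z_T$. It determines $\theta$ supported on $S$ and $v$ supported on $T$. It is \emph{optimal} if these satisfy \eqref{eq:kkt}. An optimal basis exists by linear programming theory, and $\hth$ is almost surely unique (Appendix~\ref{app:basis}). We call an index $j$ \emph{null} if $\theta_j^*=0$, and define its \emph{slack} as
\[
g_j=\min\big(|\theta_j|+1-|s_j|,\ |v_j|+1-|z_j|\big).
\]

\begin{theo}\label{th:basis}
With probability at least $1-n^{-20}$, every optimal basis satisfies $cn\le\|\hth-\theta^*\|^2+n\sigma^2\le Cn$, $\|v\|\le C\sqrt n$, and the following.
\begin{itemize}
\item[(R1)] $|S|=|T|\le n/4$ and $|S\setminus T|\ge cn$.
\item[(R2)] For all $x\ge n^{-2/3}$, at most $Cxn$ indices have $g_j\le x$.
\item[(R3)] For all $x\in[n^{-2/3},1]$, at least $cxn$ null indices outside $S\cup T$ have $z_j\ge1-x$. The same holds for $s$.
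\item[(R4)] $T\setminus S$ contains a set $J_0$ of null indices with $g_j\ge1/4$ and $|v_j|\le3$, on which the Gram matrix of $(v,z,s)$ is at least $cnI_3$. The same holds for $S\setminus T$ and $(\hth,s,z)$.
\end{itemize}
\end{theo}

\noindent{\bf Remark:} The proof applies the Kac--Rice method~\cite{aw09} to \eqref{eq:kkt}. It dominates the law of the solution, up to a polynomial factor, by product measures of the kind that appear in state evolution~\cite{bm11}. Squared determinants also govern the conditional laws of the linear programs studied in~\cite{zl26}.

\subsection{A Dimension-Free Error Bound}

Define the residual of the conditions \eqref{eq:kkt} by
\[
\Res(\theta',v')=\dist\big(Av',\partial\|\theta'\|_1\big)+\dist\big(X^T(y-X\theta'),\partial\|v'\|_1\big).
\]

\begin{theo}\label{th:eb}
With probability at least $1-n^{-15}$, the following holds for the solution $(\hth,v)$ of any optimal basis, all $\eps\in[n^{-1/2}\log n,c]$, and all $\theta',v'\in\R^p$:
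\[
\max\big(\|\theta'-\hth\|,\|v'-v\|\big)\ge\eps\sqrt n\quad\Longrightarrow\quad\Res(\theta',v')\ge\frac{c\,\eps^2\sqrt n}{\sqrt{\log(1/\eps)}} .
\]
\end{theo}

\noindent{\bf Remark:} The active constraints alone do not explain this bound, since they form a square system. A move of size $\eps\sqrt n$ also meets about $\eps n$ inactive constraints, and these make the system overdetermined.

\section{Matrix--Vector Complexity of Dantzig Selection}\label{sec:comp}

\subsection{Inexact ADMM with Anchoring and Restarts}

Let $\soft_\tau$ denote soft thresholding and put $\tau=\frac12(2+\sqrt K)^{-2}$. Take Algorithm~1 of~\cite{ccb14} for the $L_1$ norm, with its parameters set to $\rho=\tau$ and $\mu=2/\tau^2$. Eliminate its auxiliary variable and write $v$ for the negative of its multiplier. After the first step it iterates the map $F(\theta,v)=(\theta^+,v^+)$ given by
\begin{equation}\label{eq:admm}
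v^+=\soft_\tau\big(v+\tau X^T(y-X\theta)\big),\qquad\theta^+=\soft_\tau\big(\theta+\tau A(2v^+-v)\big).
\end{equation}
This is the primal--dual step of~\cite{cp11}, and it costs four products. Algorithm~\ref{alg} adds Halpern anchoring and restarts, as in~\cite{ly24}. We claim no novelty for the scheme itself.

\begin{algorithm}[h]
\caption{Restarted anchored ADMM for the Dantzig Selector}\label{alg}
\begin{algorithmic}[1]
\STATE $\xi_0\gets(0,0)$
\FOR{$r=0,1,2,\dots$}
\STATE $\xi\gets\xi_r$
\STATE for $i=0,\dots,2^r-1$: \ $\xi\gets\frac1{i+2}\,\xi_r+\frac{i+1}{i+2}\,F(\xi)$
\STATE $\xi_{r+1}\gets F(\xi)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:up}
With probability at least $1-n^{-10}$, for every $\eps\in[Cn^{-1/2}\log n,c]$, Algorithm~\ref{alg} reaches $\|\theta-\hth\|\le\eps\sqrt n$ within $C\eps^{-1}\log^{1/2}(1/\eps)$ products. The unmodified iteration \eqref{eq:admm}, started at zero, does so within $C\eps^{-2}\log(1/\eps)$ products.
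\end{theo}

\subsection{Lower Bound for All Algorithms}

A \emph{$Q$-product algorithm} is given $y$, $\lambda$, $\sigma$ and also $\theta^*$. It adaptively requests at most $Q$ exact products $Xu$ or $X^Tu$, and then outputs $\tilde\theta$. It may be randomized and may perform arbitrary measurable computations. This covers ADMM, accelerated and smoothed methods, approximate message passing, and interior point methods that access $X$ through iterative linear solvers. The following is our main result.

\begin{theo}\label{th:low}
Let $\eps\in[Cn^{-1/2}\log n,c]$ and $Q\le c\,\eps^{-1}\log^{-3/2}(1/\eps)$. For every $Q$-product algorithm,
\[
\P\big(\|\tilde\theta-\hth\|\le\eps\sqrt n\big)\le n^{-10}.
\]
\end{theo}

For comparison we record the cost of the Lasso $\theta^L=\argmin\frac12\|y-X\theta\|^2+\|\theta\|_1$. Results of this kind are known~\cite{xz13}. We include a short proof so that the assumptions are identical.

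\begin{prop}\label{pr:lasso}
With probability at least $1-e^{-cn}$, for every $\eps\le1/2$, proximal gradient descent reaches $\|\theta-\theta^L\|\le\eps\sqrt n$ within $C\log(1/\eps)$ products.
\end{prop}

\noindent{\bf Remark:} At accuracy $\eps=1/n$, the Lasso takes $O(\log n)$ products and the DS takes at least $c\sqrt n/\log^{5/2}n$. The separation persists for arbitrarily small restricted isometry constants, since $\|\theta^*\|_0/n$ may be any small constant. It concerns the computation of the estimator. If one only wants to match the order of its statistical error, the Lasso suffices.

\section{Conclusions}\label{sec:conc}

We determined the matrix--vector complexity of the Dantzig Selector on Gaussian designs up to a factor $\log^2(1/\eps)$. Inexact ADMM with anchoring and restarts is optimal up to that factor, and no method converges geometrically at a dimension-free rate. We have not settled accuracies below order $n^{-1/2}\log n$, sublinear sparsity, or norms with curvature such as the $k$-support norm with $k>1$.

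\appendix

\section{Proof of Theorem~\ref{th:basis}}\label{app:basis}

In all appendices we use Gaussian concentration and the usual bounds on extreme singular values of Gaussian matrices without comment. $P_V$ is the orthogonal projection onto $V$, and $\R^S$ is a coordinate subspace.

We first check uniqueness. Fix $S,T$ and the signs. For $j\in T$, $v_j$ is a rational function of $X$ that is nonzero when $A_{TS}$ is a permutation matrix. For $j\notin S$, scaling the column $X_j$ scales $s_j$ by the same factor. So almost surely every basis has $v_j\ne0$ on $T$ and $|s_j|\ne1$ off $S$. Complementary slackness then determines $\hth$.

Write $w=\sigma\sqrt n\,X_0$, where $X_0\sim N(0,I_n/n)$. Put $\bX=[X_0,X]$ and $\bA=\bX^T\bX$, and give vectors of $\R^p$ a zeroth coordinate equal to $0$. For a basis with solution $(\theta,v)$ define
\[
e=(\sigma\sqrt n,\theta^*-\theta),\quad r=\bX e,\quad q=\bX v,\quad U=[e,v],\quad H=\bA U,\quad\Phi=\tfrac1nU^TU,\quad\Gamma=\tfrac1nU^TH .
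\]
We extend $z$ and $s$ by the zeroth row of $H$, so that $H=[z,s]$. Let $m=|S|$, $\ell=|S\setminus T|$ and $S_*=\operatorname{supp}\theta^*$.

\subsection{A priori bounds}

\begin{lemm}\label{le:apriori}
With probability at least $1-e^{-cn}$, $\|\bX\|\le C$ and every optimal basis satisfies
\begin{equation}\label{eq:good}
cn\le m\le n/4,\qquad cI\preceq\Phi\preceq CI,\qquad cI\preceq\Gamma\preceq CI,\qquad\|H\|^2\le Cn .
\end{equation}
\end{lemm}

\begin{proof}
Let $C_K$ denote constants depending only on $K$. With probability $1-e^{-cn}$ we have $\|\bX\|\le C_K$, $\|X_0\|\le2$, and
\begin{equation}\label{eq:kashin}
\|u\|\le C_K\big(\|\bX u\|+\|u\|_1/\sqrt n\big)\quad\text{for all }u .
\end{equation}
The last bound is Gordon's theorem~\cite{g88} applied to the unit vectors with $\|u\|_1\le\sqrt n/C_K$, whose Gaussian width is at most $\sqrt n/4$. It implies $\|\bX u\|\asymp\|u\|$ on vectors with at most $n/(4C_K^2)$ nonzero entries.

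\emph{Upper bounds.} The Lasso is feasible for \eqref{eq:ds}, so $\|\theta\|_1\le\|\theta^L\|_1\le\|\theta^*\|_1+\|w\|^2/2$. Hence $\|e\|_1\le2\sqrt{c_0n}\|e\|+3c_0n$. For small $c_0$, \eqref{eq:kashin} gives $\|e\|\le C_K(\|r\|+c_0\sqrt n)$. Feasibility gives $\|r\|^2\le\|e\|_1+\|w\|\|r\|$. Together these yield
\begin{equation}\label{eq:zsmall}
m\le\|z\|^2\le C_K\|r\|^2\le C_Kc_0n .
\end{equation}
We choose $c_0$ so that $S_*\cup S\cup T\cup\{0\}$ has at most $n/4$ elements and $\|\bX u\|\asymp\|u\|$ on this support. Then $\Phi\asymp\Gamma$. Also $\|q\|^2=\ip vs\le\sqrt m\|v\|$, so $\|v\|\le C\sqrt n$.

\emph{Lower bound on $m$.} For each $R$ there is $c_R>0$ such that a standard Gaussian vector $h$ of dimension at least $n/2$ satisfies
\begin{equation}\label{eq:cube}
\P\big(\dist(h,\{\|\cdot\|_\infty\le R\})\le c_R\sqrt n\big)\le e^{-c_Rn},
\end{equation}
as one sees by counting coordinates above $R+1$. Suppose $m\le\gamma n$ with $\gamma\le\kappa/2$. By \eqref{eq:ass}, $\|e\|^2\ge\kappa n/2$, so $\|r\|\ge c\sqrt n$. The unit vector $u=r/\|r\|$ therefore has $\|\sqrt nX^Tu\|_\infty\le R:=1/c$. It lies in $\spn(y,X_S)$, which for fixed $S$ is independent of the columns outside $S_*\cup S$. Apply \eqref{eq:cube} to a $(c_R/C_K)$-net of the unit sphere of each such span. For small $\gamma$ these nets have at most $e^{c_Rn/2}$ points in total. Thus $m\ge cn$ with probability $1-e^{-cn}$. Since $\|z_T\|^2=\|s_S\|^2=m$, we also get $\|r\|,\|q\|\ge c\sqrt n$.

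\emph{The vectors $r$ and $q$ are not nearly parallel.} Suppose $\|r-bq\|\le\gamma\sqrt n$ for $b=\ip rq/\|q\|^2$ and a small constant $\gamma$. Here $b\ge0$, because $\ip rq=\|v\|_1$. Then $\|z-bs\|\le C\gamma\sqrt n$, and restricting to $T$ and to $S$ shows $|b-1|\le C\gamma$. So $\|z-s\|+\|e-v\|\le C\gamma\sqrt n$. On the set $N$ of null indices $e=-\theta$, and therefore
\[
\|\theta_N\|_1+\|v_N\|_1=\ip{(v-e)_N}{s_N}+\ip{v_N}{(z-s)_N}\le C\gamma n .
\]
Let $\theta^o$ be the Lasso restricted to $S_*$, let $r^o$ be its residual, and put $z^o=X^Tr^o$. Given $r^o$, the vector $z^o_N$ has i.i.d.\ Gaussian entries of variance $\|r^o\|^2/n\le\|y\|^2/n\le C$. With probability $1-e^{-c\gamma n}$ it is within $\sqrt{\gamma n}$ of $\{\|\cdot\|_\infty\le\gamma^{-1/2}\}$, and then $\ip{z_N^o}{\theta_N}\le C\sqrt\gamma\,n$. Monotonicity of the subdifferential on $S_*$ gives
\[
\|r-r^o\|^2=\ip{z-z^o}{\theta^o-\theta}\le\ip{z-s}{\theta^o-\theta}+\ip{z^o_N}{\theta_N}\le C\gamma\sqrt n\|r-r^o\|+C\sqrt\gamma\,n .
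\]
So $\|r^o\|\ge c\sqrt n$, while $z_N^o$ is within $C\gamma^{1/4}\sqrt n$ of the unit cube. For small $\gamma$ this has probability at most $e^{-cn}$ by \eqref{eq:cube}. Hence $\Gamma\succeq cI$.
\end{proof}

\subsection{Domination by product measures}

Let $\mathcal M$ be the surface of points $(\theta,s,v,z)\in\R^4$ with $s\in\partial|\theta|$ and $z\in\partial|v|$, equipped with area measure. The \emph{state} $(U,H)$ of an optimal basis is a point of $\R^2\times\mathcal M^p$, where the first factor holds $(z_0,s_0)$. Different bases correspond to different cells of this space. For positive $a_1,a_2,b_1,b_2$ let
\[
B=\begin{pmatrix}b_1&a_1\\-a_2&b_2\end{pmatrix},\qquad
H_j-U_jB=(z_j+a_2v_j+b_1\theta_j,\ s_j+a_1\theta_j-b_2v_j)-\theta_j^*(b_1,a_1).
\]
This is a bijection from $\mathcal M$ to $\R^2$. Indeed, after multiplying the two components by $b_2$ and $b_1$, inverting it amounts to solving a strongly convex--concave saddle point problem. Its Jacobian is $d=\det B$ on the pieces with $j\in S\cap T$. It is $a_1$ for $j\in S\setminus T$, $a_2$ for $j\in T\setminus S$, and $1$ otherwise.

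Let $\mu_{B,\Gamma}$ be the product probability measure under which the rows $H_j-U_jB$, $0\le j\le p$, are i.i.d.\ $N(0,\Gamma)$. Writing $\phi_\Gamma$ for the Gaussian density, its density on the cell of a basis is
\begin{equation}\label{eq:mu}
d^{\,m-\ell}(a_1a_2)^\ell\prod_{j=0}^p\phi_\Gamma(H_j-U_jB).
\end{equation}

For fixed $U$, split $\bX$ along the column space of $\bX U$ and its orthogonal complement. This shows that, conditionally on $\bA U=H$,
\begin{equation}\label{eq:cond}
\bA=H(n\Gamma)^{-1}H^T+PY^TYP,\qquad P=P_{(\spn U)^\perp},
\end{equation}
where $Y$ is an $(n-2)\times(p+1)$ matrix with i.i.d.\ $N(0,1/n)$ entries.

\begin{lemm}\label{le:dom}
Fix $\nu_0\in(0,1)$ and let $n$ be large in terms of $\nu_0$. Let $\cE$ be a Borel set of states satisfying \eqref{eq:good}. Let $\cE^+$ consist of the states that differ from a member of $\cE$ at no more than one index. Then
\[
\P\big(\|\bX\|\le C,\ \text{some optimal basis has its state in }\cE\big)\le n^Ce^{\nu_0n}\sup\mu_{B,\Gamma}(\cE^+).
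\]
The supremum is over $cI\preceq\Gamma\preceq CI$, $\|B\|\le C$ and $a_1a_2\ge c\nu_0$, with $c,C$ independent of $\nu_0$.

If $\ell\ge\nu_0n$ throughout $\cE$, the factor $e^{\nu_0n}$ may be dropped. In that case, suppose we also require an event whose probability under \eqref{eq:cond} is at most $\pi$ for each state in $\cE$. Then the probability is at most $n^C\sqrt\pi$.
\end{lemm}

\begin{proof}
\emph{Step 1: the density.} For fixed $U$, the matrix $n\Gamma=(\bX U)^T(\bX U)$ is Wishart. The density of $\Gamma$ is
\[
n^{O(1)}e^n(\det\Gamma)^{(n-3)/2}(\det\Phi)^{-n/2}e^{-\frac n2\tr\Phi^{-1}\Gamma}.
\]
Given $\Gamma$, the matrix $PH$ has $p-1$ i.i.d.\ $N(0,\Gamma)$ rows in an orthonormal basis of the range of $P$. Moreover $H^TPH=H^TH-n\Gamma\Phi^{-1}\Gamma$. So $H$ has law $f_U(H)\,\delta_0(\ip es-\ip vz)\,dH$, where $\delta_0$ is the Dirac mass and, under \eqref{eq:good},
\[
f_U(H)\le n^C\big(2\pi\sqrt{\det\Gamma}\big)^{-(p+1)}e^n\Big(\frac{\det\Gamma}{\det\Phi}\Big)^{n/2}e^{-\frac12\tr\Gamma^{-1}H^TH}.
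\]
For any $B$ with $B^T\Phi B=\Gamma$ and $d>0$, expanding the square turns this into
\begin{equation}\label{eq:fU}
f_U(H)\le n^Ce^{n(2+\log d-\tr B)}\prod_j\phi_\Gamma(H_j-U_jB).
\end{equation}

Fix $S,T$ and the signs. The affine map $(\theta_S,v_T)\mapsto(z_T,s_S)$ has Jacobian $\det(A_{TS})^2$. The solution $U$ of this basis therefore satisfies the Kac--Rice identity
\begin{equation}\label{eq:kr}
\E\,\psi(U,\bA)=\int f_U(H)\,\delta_0(\ip es-\ip vz)\,\E\big[\det(A_{TS})^2\psi(U,\bA)\,\big|\,\bA U=H\big]\,d\theta_S\,dv_T\,dz_{T^c}\,ds_{S^c}.
\end{equation}
To justify it, let the right-hand side $(z_T,s_S)$ vary. A change of variables gives \eqref{eq:kr} for almost every value. Take $\psi$ continuous with compact support in the set where $\Phi$, $\Gamma$ and $A_{TS}$ are nonsingular. Then both sides are continuous near the sign vector. For the right side this follows from \eqref{eq:cond}, after integrating out $\delta_0$ against one $\theta_i$, $i\in S$, whose coefficient is $-s_i$. So \eqref{eq:kr} holds at the sign vector, and it extends to Borel $\psi\ge0$ on that set.

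\emph{Step 2: the determinant.} Under \eqref{eq:cond}, $A_{TS}-(Y^TY)_{TS}$ has rank at most $6$. If $\|\bA\|\le C$, Weyl's inequalities and the Cauchy--Binet formula bound $\det(A_{TS})^2$ by $C$ times the sum of the squared minors of $(Y^TY)_{TS}$ of order $m'=m-6$. There are at most $n^{12}$ of these. Consider one whose row and column sets share $k$ indices, so that $|k-(m-\ell)|\le12$. A Schur complement and Gram--Schmidt show that its absolute value has the law of
\[
n^{-m'}\prod_{0\le i<k}\chi^2_{n-2-i}\prod_{k\le i<m'}\chi_{n-2-i}\prod_{i=1}^{m'-k}\chi_i ,
\]
with independent factors. We have $\E\chi_i^t\le i^{t/2}e^{C/i}$ for $t\in\{4,8\}$. Put $\alpha=1-m/n$ and $\nu=\ell/n$. By Stirling's formula,
\begin{equation}\label{eq:det}
\E\big[\det(A_{TS})^4\,1_{\|\bA\|\le C}\,\big|\,\bA U=H\big]^{1/2}\le n^C\frac{n!}{(n-m)!}\,\frac{n!}{(n-m+\ell)!}\,\frac{\ell!}{n^{2m}}\le n^Ce^{nW},
\end{equation}
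where $W=-\alpha\log\alpha-(\alpha+\nu)\log(\alpha+\nu)+\nu\log\nu-2(1-\alpha)$.

\emph{Step 3: the choice of $B$.} Let $\nu'=\max(\nu,\nu_0)$. The solutions of $B^T\Phi B=\Gamma$ with positive determinant form the curve $\Phi^{-1/2}R_\varphi\Gamma^{1/2}$, where $R_\varphi$ is a rotation. On this curve $d=(\det\Gamma/\det\Phi)^{1/2}\asymp1$ and $\|B\|\le C$. Cholesky factorization gives a point of it with $a_1=0$ and $b_1,b_2>0$. From there, the nonzero sinusoid $a_1(\varphi)$ is positive along one half-turn, at the end of which $b_1<0$. Stop at the first point of this half-turn where
\[
b_1b_2=\frac{d\alpha}{\alpha+\nu'},\qquad\text{and hence}\qquad a_1a_2=\frac{d\nu'}{\alpha+\nu'}.
\]
All four parameters are positive there.

By \eqref{eq:fU}, \eqref{eq:det} and Cauchy--Schwarz, the coefficient of $\delta_0$ in \eqref{eq:kr} is at most $n^Ce^{nG}$ times \eqref{eq:mu}, where
\[
G=2+(\alpha+\nu)\log d-\nu\log(a_1a_2)-b_1-b_2+W .
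\]
Use $b_1+b_2\ge2\sqrt{b_1b_2}$ and maximize over $d$. The maximum is attained at $d=\alpha(\alpha+\nu')$, and gives
\[
G\le(\alpha+\nu)\log\frac{\alpha+\nu'}{\alpha+\nu}-\nu\log\frac{\nu'}{\nu}\le\nu'-\nu .
\]
The same application of Cauchy--Schwarz supplies the factor $\sqrt\pi$ for an additional event.

\emph{Step 4: integration.} The pair $(B,\Gamma)$ depends on the state. Rounding it to a grid of mesh $n^{-2}$ changes \eqref{eq:mu} by a bounded factor under \eqref{eq:good}, and leaves at most $n^C$ measures. To remove $\delta_0$, move $\theta_i$, $i=\min S$, away from zero by an amount in $[0,1/n]$. This stays in the cell and in $\cE^+$. It changes $\ip es-\ip vz$ at unit rate and changes \eqref{eq:mu} by a bounded factor. Thus $\int_\cE\delta_0(\ip es-\ip vz)\,d\mu\le Cn\,\mu(\cE^+)$ on each cell. Summing over the cells and the grid proves the lemma.
\end{proof}

\subsection{Completion of the proof}

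Under each measure in Lemma~\ref{le:dom}, a null index lies in $S\triangle T$ with probability at least $c\max(a_1,a_2)\ge c\sqrt{\nu_0}$. There are at least $n/2$ null indices. For small $\nu_0$, Chernoff's inequality gives
\[
\mu(|S\triangle T|\le2\nu_0n+1)\le e^{-c\sqrt{\nu_0}\,n}.
\]
This beats the factor $n^Ce^{\nu_0n}$ when $\nu_0$ is a small constant. With Lemma~\ref{le:apriori}, this proves (R1).

Now fix this $\nu_0$ and use Lemma~\ref{le:dom} without the exponential factor. The image of $\{g_j\le x\}$ in $\R^2$ lies within $Cx$ of a bounded number of lines, so $\mu(g_j\le x)\le Cx$. For null $j$, the density on $\mathcal M$ is at least $c$ on $\{|\theta_j|,|v_j|\le3\}$. Chernoff's inequality at dyadic $x$ gives (R2) and (R3), with failure probability $n^Ce^{-cn^{1/3}}$.

In the same way, at least $cn$ null indices of $T\setminus S$ have $(v_j,z_j,s_j)$ in a small fixed neighborhood of each of $(1,1,0)$, $(2,1,0)$ and $(1,1,\frac12)$. These three vectors are linearly independent. The case of $S\setminus T$ is symmetric, and (R4) follows. \qed

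\section{Proof of Theorem~\ref{th:eb}}

It suffices to treat one dyadic $\eps$. Fix a state satisfying \eqref{eq:good} and (R1)--(R4), and let $\bA$ have the law \eqref{eq:cond}. We show that the implication fails with probability at most $Ce^{-c\eps^2n}$. Lemma~\ref{le:dom} then finishes the proof, since $\eps^2n\ge\log^2n$.

Let $\beta$ be a small constant, chosen last. Apart from failure probabilities, the constants below do not depend on it. Assume $\eps\le\beta^2$, and put $R=C_1\sqrt{\log(1/\eps)}$ with $C_1$ large, and $\eta=\beta^4/R$.

\paragraph{Step 1: consequences of a small residual.}
Suppose $\Delta=\max(\|\theta'-\theta\|,\|v'-v\|)\ge\eps\sqrt n$ and $\Res(\theta',v')\le\eta\eps^2\sqrt n$. Let $s',z'$ be subgradients attaining the residual. The terms involving $A$ cancel in the following sum, so
\[
\ip{s'-s}{\theta'-\theta}+\ip{z'-z}{v'-v}\le\eta\eps^2\sqrt n\,\Delta .
\]
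Each coordinate contributes a nonnegative amount to each inner product. It contributes at least $g_j|\theta'_j|$ to the first if $j\notin S$, and at least $g_j|z'_j-z_j|$ to the second if $j\in T$.

Assume $\Delta=\|\theta'-\theta\|$, and put $(\delta,\zeta)=(\eps\sqrt n/\Delta)(\theta'-\theta,z'-z)$. The other case is identical, using $(v-v',s'-s)$ and exchanging the primal and dual roles. Then
\[
\|\delta\|=\eps\sqrt n,\qquad\sum_{j\notin S}g_j|\delta_j|+\sum_{j\in T}g_j|\zeta_j|\le\eta\eps^3n,\qquad\|\zeta+A\delta\|\le\eta\eps^2\sqrt n,\qquad\zeta_j\le1-z_j .
\]
Let $Z=\{j:g_j\le\beta^2\eps\}$, so that $|Z|\le C\beta^2\eps n$ by (R2). Put $S'=S\cup Z$, $T'=T\setminus Z$ and $J=T'\setminus S$. By (R3), choose a set $I$ of $\lceil c\beta\eps n\rceil$ null indices outside $S\cup T\cup Z$ with $z_j\ge1-\beta\eps$. Define $f=(f_1,f_2,f_3)$, where $f_1=\delta_{S'^c}$, $f_2=(A\delta)_{T'}$, and $f_3\ge0$ is the negative part of $(A\delta)_I+\beta\eps1_I$. Then
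\begin{equation}\label{eq:f}
\|f\|_1\le C\eta\eps^2n/\beta^2\le C\eps^2n,\qquad\|f\|\le C\eps\sqrt n .
\end{equation}

\paragraph{Step 2: isolating the Gaussian block.}
Define
\[
E=\spn(U,H),\qquad\cS=\R^{S'}+E,\qquad\cT_1=\R^{S\cap T'}\cap E^\perp,\qquad L=Y\cS\cap(Y\cT_1)^\perp .
\]
Then $\dim L\le\ell+2|Z|+8$. Put $\omega=YP\delta$. By \eqref{eq:cond},
\begin{equation}\label{eq:pair}
\ip{Yu}{\omega}=\ip u{\bA\delta}\quad\text{for all }u\perp E .
\end{equation}
Let $\Pi=P_{(Y\cS)^\perp}$ and $M_1=\Pi Y$. Let $M_2x$ be the vector of $Y\cT_1$ with $\ip{Yu}{M_2x}=\ip ux$ for all $u\in\cT_1$. Both maps have norm at most $C$ with probability $1-e^{-cn}$. Since $P\delta-f_1\in\cS$, \eqref{eq:pair} gives the orthogonal decomposition
\[
\omega=\rho+M_1f_1+M_2f_2,\qquad\rho\in L .
\]

We claim that, outside an event of probability $e^{-cn}$, every such $\delta$ has
\begin{equation}\label{eq:rho}
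\|\rho\|\ge c\eps\sqrt n .
\end{equation}
Let $D$ consist of the $\lceil\gamma n\rceil$ largest coordinates of $f_1$ and of $f_2$, for a small constant $\gamma$. Off $D$, both vectors have norm at most $C\eps^2\sqrt n$ by \eqref{eq:f}. So $\omega$ is within $\|\rho\|+C\eps^2\sqrt n$ of $V=M_1\R^D+M_2\R^D$.

For fixed $D$, the space $V$ is determined by the restriction of $Y$ to $\cS+\R^D$. The space $\cT_3=\R^{J\setminus D}\cap E^\perp$ is orthogonal to $\cS+\R^D$ and has dimension at least $\ell/2$. Thus, with probability $1-e^{-cn}$, $P_{\cT_3}Y^T$ is bounded below by $c$ on $V$, and $Y$ is bounded below by $c$ on $\cS+\R^D$. For small $\gamma$ this survives a union bound over $D$.

By \eqref{eq:pair}, $\|P_{\cT_3}Y^T\omega\|\le C\eps^2\sqrt n$. It follows that $\|\omega\|$, and then $\|P\delta\|$, is at most $C(\|\rho\|+\eps^2\sqrt n)$. Finally write $\delta-P\delta=Ub$, so that $Hb=\bA\delta-\bA P\delta$. Taking $L_1$ norms on the set $J_0$ of (R4) gives $cn\|b\|\le C\eps^2n+C\sqrt n\|P\delta\|$. Hence $\|\delta\|\le C(\|\rho\|+\eps^2\sqrt n)$, which proves \eqref{eq:rho}.

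\paragraph{Step 3: Gaussian comparison.}
Let $\mathcal K$ be the set of unit vectors $u\in\R^{J\cup I}\cap E^\perp$ with $u_I\ge0$. These vectors are orthogonal to $\cS$. For $u\in\mathcal K$ we have $\ip u{\bA\delta}\ge\ip u{f_2-f_3}-\beta\eps\ip u{1_I}$. Insert \eqref{eq:pair}, multiply by $\sqrt n/\|\rho\|$, and use \eqref{eq:rho}. We obtain a unit vector $\hat\rho\in L$ and a vector $\tilde f$ such that
\begin{equation}\label{eq:po}
\ip{Gu}{\hat\rho}+C\beta\ip u{1_I}+\ip{\Lambda u}{\tilde f}\ge0\quad\text{for all }u\in\mathcal K,\qquad\|\tilde f\|_1\le\frac{C\beta^2\eps n}{R},\quad\|\tilde f\|\le C\sqrt n .
\end{equation}
Here $G=\sqrt nP_LY|_{\cS^\perp}$ and $\Lambda u=(M_1^TYu,\ M_2^TYu-u,\ u)$. Given $Y|_\cS$ and $P_{L^\perp}Y$, the map $\Lambda$ is fixed and $G$ is standard Gaussian.

We use Gordon's min--max inequality~\cite{g88,toh15} in the following form. Let $(\hat\rho,\tilde f)$ and $u$ range over compact sets with $\|\hat\rho\|=\|u\|=1$. Let $\psi(\tilde f,u)$ be continuous, and let $h,h'$ be independent standard Gaussian vectors. Then for every real $x$,
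\[
\P\Big(\min_{\hat\rho,\tilde f}\max_u\big[-\ip{Gu}{\hat\rho}+\psi\big]<x\Big)\le2\,\P\Big(\min_{\hat\rho,\tilde f}\max_u\big[\ip hu+\ip{h'}{\hat\rho}+\psi\big]\le x\Big).
\]
To exclude \eqref{eq:po}, it therefore suffices to find $u\in\mathcal K$ such that, with probability $1-Ce^{-c\eps^2n}$ over $(h,h',Y)$,
\begin{equation}\label{eq:ao}
\ip hu-\|h'\|-C\beta\ip u{1_I}-\max_{\tilde f}\ip{\Lambda u}{\tilde f}\ge c\beta\eps\sqrt n ,\qquad\text{where }h'\in L .
\end{equation}

Put $t=\beta^2\eps\sqrt n$. Each estimate below fails with probability at most $Ce^{-ct^2}$. Let
\[
u^0=P_{\R^J\cap E^\perp}h+(h_I)_+ .
\]
On $I$ we have $e=v=0$ and $|z_j|,|s_j|\le1$. On $J_0$ we have $e=0$. By (R4), there is a combination $u^1$ of the restrictions of $v,z,s$ to $J_0$, with coefficients of size at most $C|I|/n$, such that $\tilde u=u^0+u^1$ is orthogonal to $E$. Take $u=\tilde u/\|\tilde u\|$.

We have $\|u^0\|^2\ge(\sqrt{\ell-|Z|-4}-t)^2+|I|/4$ and $\|h'\|\le\sqrt{\ell+2|Z|+8}+t$. Since $\ell\asymp n$,
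\[
\|u^0\|-\|h'\|\ge c\beta\eps\sqrt n-Ct .
\]
The vector $u^1$ lies in a fixed three-dimensional space and has norm at most $C\eps\sqrt n$. Also $\ip h{u^0}=\|u^0\|^2$. Hence $\|\tilde u\|\asymp\sqrt n$ and $\ip hu\ge\|u^0\|-C\eps^2\sqrt n\ge\|u^0\|-Ct$. Moreover $\beta\ip u{1_I}\le Ct$.

It remains to bound the last term of \eqref{eq:ao}. The vector $\tilde u$ is the sum of a Gaussian vector, the positive part of one, and a vector with bounded entries. Given $h$ and $Y|_\cS$, the vector $M_2^TY\tilde u$ is Gaussian with covariance at most $CI$. Given also $Y\tilde u$, the vector $M_1^TY\tilde u=Y^T\Pi Y\tilde u$ is a bounded multiple of $\tilde u$ plus such a Gaussian vector. Each of these Gaussian vectors has expected distance at most $\eps^2\sqrt n$ from $\{\|\cdot\|_\infty\le C\sqrt{\log(1/\eps)}\}$. By concentration, $\Lambda\tilde u$ is within $Ct$ of $\{\|\cdot\|_\infty\le R\}$. Therefore
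\[
\ip{\Lambda u}{\tilde f}\le\frac C{\sqrt n}\big(R\|\tilde f\|_1+t\|\tilde f\|\big)\le Ct .
\]
The left side of \eqref{eq:ao} is at least $(c\beta-C\beta^2)\eps\sqrt n$. Choosing $\beta$ small completes the proof. \qed

\section{Proof of Theorem~\ref{th:up} and Proposition~\ref{pr:lasso}}

\paragraph{Theorem~\ref{th:up}.}
Work on the events of Theorems~\ref{th:basis} and~\ref{th:eb}, with $\tau\|A\|\le1/2$. Let
\[
M=\begin{pmatrix}I/\tau&-A\\-A&I/\tau\end{pmatrix},
\]
whose norm $\|\cdot\|_M$ is equivalent to the Euclidean norm. By \eqref{eq:admm},
\[
M(\xi-F\xi)\in\big(\partial\|\theta^+\|_1-Av^+,\ \partial\|v^+\|_1-X^T(y-X\theta^+)\big).
\]
The right side is a monotone operator evaluated at $F\xi$. So $F$ is firmly nonexpansive in $\|\cdot\|_M$, as observed in~\cite{hy12}. It fixes $\xi^*=(\hth,v)$, and $\Res(F\xi)\le C\|\xi-F\xi\|_M$.

Let $d_r=\|\xi_r-\xi^*\|_M/\sqrt n$. This sequence is nonincreasing and $d_0\le C$. By~\cite{l21}, $i$ anchored steps of a nonexpansive map from $\xi_r$ give $\|\xi-F\xi\|_M\le2\|\xi_r-\xi^*\|_M/(i+1)$. Put $R=\sqrt{\log(1/\eps)}$, and apply Theorem~\ref{th:eb} at accuracy $d_{r+1}/C$. As long as the target has not been reached,
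\[
d_{r+1}^2\le CR\,d_r\,2^{-r}.
\]
By induction $d_r\le CR\,2^{-r}$. The first $r$ epochs use $O(2^r)$ products, which proves the first claim.

For the unmodified iteration, let $d_i$ be the same normalized distance after $i$ steps. Firm nonexpansiveness and Theorem~\ref{th:eb} give $d_{i+1}^2\le d_i^2-c\,d_{i+1}^4/R^2$ until the target is reached. Hence $d_i^2\le CR^2/i$. \qed

\paragraph{Proposition~\ref{pr:lasso}.}
The derivation of \eqref{eq:zsmall} applies to $z^L=X^T(y-X\theta^L)$. So $D=\{j:|z_j^L|\ge1/2\}$ has at most $C_Kc_0n$ elements. The objective gap at $\theta^L+\delta$ is at least $\frac12\|X\delta\|^2+\frac12\|\delta_{D^c}\|_1$. For small $c_0$, \eqref{eq:kashin} then gives $\|\delta\|^2\le C\cdot\text{gap}$ whenever the gap is at most $Cn$, as it is at the origin. Proximal gradient descent never increases the gap, and $i$ steps from $\theta^L+\delta$ reduce it to at most $C\|\delta\|^2/i$~\cite{bt09}. So a bounded number of steps halves it. \qed

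\section{Proof of Theorem~\ref{th:low}}

We first show that, for a fixed basis, the unexplored part of the solution is nearly orthogonal to every small subspace chosen in advance.

\begin{lemm}\label{le:iso}
There is $c_1>0$ with the following property for $1\le h\le c_1n$. Let $\bA=A_0+PY^TYP$, where $A_0$ is fixed with $\|A_0\|\le C$ and $P$ is a fixed orthogonal projection. Let $Y$ have between $n-h$ and $n$ rows, with i.i.d.\ $N(0,1/n)$ entries. Let $E$ be a fixed subspace of dimension at most $h$ that contains $\ker P$ and the range of $A_0$. Let $S,T$ be fixed sets satisfying (R1), and put
\[
\mathcal N=\{\delta\in\R^S+E:\ P\delta=\delta,\ \ \bA\delta\perp\R^T\cap E^\perp\}.
\]
\begin{itemize}
\item[(a)] With probability at least $1-Ce^{-h}$, every $\delta\in\mathcal N$ satisfies $\|P_E\delta\|^2+\|P_E\bA\delta\|^2\le C(h/n)\|\delta\|^2$.
\item[(b)] For fixed $u\in E$, with probability at least $1-7^{-p}$, every $\delta\in\mathcal N$ satisfies $\dist(\delta,\R u)\ge c\|\delta\|$.
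\end{itemize}
\end{lemm}

\begin{proof}
Put $\cS=\R^S+E$, $\cT_1=\R^{S\cap T}\cap E^\perp$ and $\cT_2=\R^{T\setminus S}\cap E^\perp$. Then $\cT_1\subset\cS$ and $\cT_2\perp\cS$. For $\delta\in\mathcal N$ and $x\in\cT_1+\cT_2$ we have $\ip{Yx}{Y\delta}=\ip x{\bA\delta}=0$.

Condition on $Y|_\cS$. Its singular values lie in $[c,C]$ with probability at least $1-8^{-p}$, by the small-ball bound $\P(\sigma_{\min}\le x)\le(Cx)^{n/2}$ for tall Gaussian matrices~\cite{cd05}. The space $L=Y\cS\cap(Y\cT_1)^\perp$ has dimension between $\ell$ and $\ell+2h$, where $\ell=|S\setminus T|\ge cn$. The matrix $Y|_{\cT_2}$ is independent of $Y|_\cS$, and $\dim\cT_2\ge\ell-h$. So $Y\mathcal N$ is contained in $L'=L\cap(Y\cT_2)^\perp$, which is a uniformly random subspace of $L$ of dimension at most $3h$.

(a) For $x\in E$ we have $Px\in E\subset\cS$ and $\ip x{\bA\delta}=\ip x{A_0\delta}+\ip{YPx}{Y\delta}$. So $(P_E\delta,P_E\bA\delta)$ is the image of $Y\delta$ under a linear map determined by $Y|_\cS$. This map has norm at most $C$, and its row space $V\subset L$ has dimension at most $2h$. Realize $L'$ as the range of a standard Gaussian matrix $G$ with at most $3h$ columns. With probability $1-Ce^{-h}$ we have $\|P_VG\|\le C\sqrt h$ and $\sigma_{\min}(G)\ge c\sqrt n$. This proves (a).

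(b) We have $\dist(\delta,\R u)\ge c\dist(Y\delta,\R P_LYu)$. The squared sine of the angle between $L'$ and a fixed line of $L$ has a Beta distribution. The sine is below $x$ with probability at most $(Cx)^{\ell/2}$, which is at most $8^{-p}$ for a small constant $x$.
\end{proof}

\paragraph{Step 1: the transcript.}
Condition on the random seed of the algorithm. We may assume $1\le Q\le1/\eps$, so that $Q\log n\le\eps n$. We give the algorithm access to $\bX$ and make three changes.
\begin{itemize}
\item It obtains $y$ by the right query $\bar\theta^*=(\sigma\sqrt n,\theta^*)$.
\item It ends with the right query $(\sigma\sqrt n,\theta^*-\tilde\theta)$.
\item Each right query $u$ is followed by the left query $\bX u$.
\end{itemize}
Orthonormalize the right queries as $u_1,u_2,\dots$. There are at most $Q+2$ of them. Let $\cU_t=\spn(u_1,\dots,u_t)$. Let $\mathcal F_t$ be the transcript just before $u_{t+1}$ is answered, and let $\mathcal W_t$ be the span of the left queries made by then.

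Given $\mathcal F_t$, the block of $\bX$ from $\cU_t^\perp$ to $\mathcal W_t^\perp$ is still i.i.d.\ Gaussian. This is the usual Gaussian conditioning argument~\cite{bm11}. Since $\bX\cU_t\subset\mathcal W_t$, we have
\[
\bA=A_t+PY^TYP,\qquad A_t=\bX^TP_{\mathcal W_t}\bX,\qquad P=P_{\cU_t^\perp}.
\]
Here $Y$ is a fresh Gaussian matrix with $n-\dim\mathcal W_t$ rows. The matrix $A_t$ is $\mathcal F_t$-measurable, has rank at most $Q+2$, and satisfies $\|A_t\|\le\|\bX\|^2$.

For an optimal basis put $\delta_t=P_{\cU_t^\perp}e$ and $\eps_t=\|\delta_t\|/\sqrt n$. Theorem~\ref{th:basis} gives $\eps_0\ge c$. If the algorithm succeeds, the final $\eps_t$ is at most $\eps$. For an arbitrary basis and a set $Z$ of indices, define
\begin{equation}\label{eq:E}
E=\cU_t+\operatorname{range}A_t+\spn(\bar\theta^*,z_T,u_{t+1})+\R^Z .
\end{equation}
For a fixed basis and fixed $Z$ this space is $\mathcal F_t$-measurable, because $z_T$ is the sign vector of the basis. If the basis is optimal, then $\delta_t\in\mathcal N$. Indeed $\delta_t\in\bar\theta^*+\R^S+\cU_t$ and $\bA\delta_t\in z+\operatorname{range}A_t$.

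Apply Lemma~\ref{le:iso}(b) with $Z=\emptyset$, and take a union bound over $t$ and the at most $6^p$ choices of $(S,T,z_T)$. Outside an event of probability $e^{-cn}$, and on the event of Theorem~\ref{th:basis},
\begin{equation}\label{eq:nojump}
\eps_{t+1}\ge c\,\eps_t\quad\text{for all }t .
\end{equation}

\paragraph{Step 2: a shorter list of bases.}
The \emph{labels} of a basis are the pairs $(1_{j\in S},\,z_j1_{j\in T})$ for $1\le j\le p$. Each $\tilde e\in\cU_t$ and $x\in(0,1)$ define \emph{predicted labels}
\[
\Big(1\{|\theta^*_j-\tilde e_j|>x\},\ \ \operatorname{sign}\big((A_t\tilde e)_j\big)\,1\{|(A_t\tilde e)_j|>1-x\}\Big).
\]
These are determined by the signs of $4p$ affine functions of $t+1$ variables. So there is an $\mathcal F_t$-measurable list of at most $(Cp)^{t+1}$ predicted label vectors.

For each $b$, at most $(Cp)^{t+1}\binom pb6^b$ pairs of a predicted label vector and a basis label vector differ on a set $Z$ of size $b$. Put
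\[
h(b)=C_2\big(Q\log n+b\log(3p/b)\big)
\]
with $C_2$ large. Apply Lemma~\ref{le:iso}(a), with the space \eqref{eq:E} and $h=h(b)$, to every such pair that satisfies (R1) and $h(b)\le c_1n$. With probability at least $1-n^{-15}$, its conclusion holds for all $t$ and all these pairs at once. We work on this event, together with \eqref{eq:nojump} and the event of Theorem~\ref{th:basis}.

\paragraph{Step 3: the true basis is close to the list.}
Let $\bar\eps$ be a small constant, below the lower bound on $\eps_0$. Suppose $\eps\le\eps_t\le\bar\eps$. Take
\[
\tilde e=e-\delta_t,\qquad x=C_3\,\eps_t\sqrt{\log(1/\eps_t)}
\]
with $C_3$ large. Let $Z$ be the set where the predicted and true labels differ, and let $b=|Z|$. For $j\ge1$ we have $\theta^*_j-\tilde e_j=\hth_j+\delta_{t,j}$ and $(A_t\tilde e)_j=z_j-(\bA\delta_t)_j$. So each $j\in Z$ with $g_j>2x$ has $|\delta_{t,j}|\ge x$ or $|(\bA\delta_t)_j|\ge x$. By (R2), for some constant $C_4\ge1$,
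\begin{equation}\label{eq:count}
(b-C_4xn)\,x^2\le\|(\delta_t)_Z\|^2+\|(\bA\delta_t)_Z\|^2 .
\end{equation}
The right side is at most $C\eps_t^2n$. Hence $b\le C_4xn+Cn/\log(1/\eps_t)$, and $h(b)\le c_1n$ if $\bar\eps$ is small. Step~2 therefore applies to this pair, and improves the bound on the right side of \eqref{eq:count} to $C\eps_t^2h(b)$.

If $b\ge2C_4xn$, then $Q\log n\le b$ and $h(b)\le Cb\log(1/\eps_t)$. Inequality \eqref{eq:count} would give $x^2\le C\eps_t^2\log(1/\eps_t)$ with $C$ independent of $C_3$. This is false for large $C_3$. Thus $b<2C_4xn$, and
\[
h(b)\le Cn\,\eps_t\log^{3/2}(1/\eps_t).
\]

\paragraph{Step 4: progress per query.}
Since $u_{t+1}\in E$, Step~2 also gives
\[
\eps_{t+1}^2=\eps_t^2-\frac{\ip{\delta_t}{u_{t+1}}^2}n\ge\eps_t^2\big(1-C\eps_t\log^{3/2}(1/\eps_t)\big).
\]
For small $\bar\eps$ this implies
\[
\frac1{\eps_{t+1}}\le\frac1{\eps_t}+C\log^{3/2}(1/\eps)\qquad\text{whenever }\eps\le\eps_t\le\bar\eps .
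\]
By \eqref{eq:nojump}, the first $\eps_t$ below $\bar\eps$ is at least $c\bar\eps$. So success requires $1/\eps\le C+C(Q+2)\log^{3/2}(1/\eps)$. This fails when $\eps\le c$ and $Q\le c\,\eps^{-1}\log^{-3/2}(1/\eps)$ with $c$ small. The excluded events have total probability at most $n^{-10}$. \qed

\end{document}
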